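\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\title{The Size of Approachability Strategies \\ in Games with Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a strategy must be in order to $\varepsilon$-approach a convex body $C\subset\mathbb{R}^d$, in the worst case over the finite games in which $C$ is approachable and payoffs lie within distance 1 of $C$. The size of a strategy is the number of mixed actions among which it randomizes.

With full monitoring, size $O(\varepsilon^{-(d-1)})$ is always enough. With partial monitoring, the worst-case size is $\exp\big(\Theta(\varepsilon^{-(d-1)/2})\big)$ if $d\geq2$ and the boundary of $C$ is of class $\mathcal{C}^2$. It is $\Theta(\varepsilon^{-(m-1)})$ for a polytope with $m$ facets, and it is polynomial for no other body. In general its logarithm is the number of facets needed to approximate $C$ within $\varepsilon$, up to logarithmic factors and a constant rescaling of $\varepsilon$.

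The same estimates hold for the number of states of a probabilistic automaton, among games where the signal is a deterministic function of the opponent's action.

\bigskip

\textsl{Key Words:} Repeated Games, Blackwell Approachability, Partial Monitoring, Finite Automata, Approximation by Polytopes
\end{abstract}

\section*{Introduction}

Blackwell\,\cite{Blackwell} characterized the convex sets that a player can approach when he observes his payoffs. Perchet\,\cite{Perchet} extended the characterization to partial monitoring, where the player sees only signals. The two proofs produce very different strategies. Blackwell's mixed action is determined by a direction of $\mathbb{R}^d$, so accuracy $\varepsilon$ requires only polynomially many mixed actions, however large the game is. Perchet's strategy draws at each stage a \textsl{type} from a finite family of mixed actions. This family comes from an internally consistent procedure, and its size is controlled only in terms of the game.

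Simpler strategies have been found since. Mannor, Perchet \& Stoltz\,\cite{MPS} gave efficient ones for polytopes, and treated general convex sets less efficiently. Kwon \& Perchet\,\cite{KwonPerchet} obtained the optimal rates of convergence for polytopes. For general convex sets, the analogues of Blackwell's geometric condition due to Perchet \& Quincampoix\,\cite{PerchetQuincampoix} and to Mannor, Perchet \& Stoltz\,\cite{Primal} are stated in spaces of infinite dimension. It is natural to ask whether a better construction would give strategies as small as Blackwell's.

\medskip

We prove that it would not. Call a body \textsl{smooth} if its boundary is of class $\mathcal{C}^2$. For every smooth convex body in dimension $d\geq2$ and every small $\varepsilon$, some game with bounded payoffs requires $\exp(c\,\varepsilon^{-(d-1)/2})$ types. Conversely, up to the value of $c$, this many are enough in every such game, whatever its actions and signals. A polynomial bound valid in all games exists if and only if the target is a polytope. These results are stated in section \ref{secPM}, together with an estimate for arbitrary convex bodies.

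They also apply to memory. Lehrer \& Solan\,\cite{LehrerSolan} proved that, with full monitoring, finite automata come arbitrarily close to any approachable convex set. When the signal is a deterministic function of the opponent's action, we show that the number of states obeys the same estimates as the number of types.

\medskip

We know of no earlier lower bound on the size of approachability strategies with partial monitoring. The closest results are the memory lower bounds for regret minimization of Peng \& Zhang\,\cite{PengZhang} and Peng \& Rubinstein\,\cite{PengRubinstein}, where the dimension of the payoff grows; here it is fixed. The exponent $(d-1)/2$ is that of the metric entropy of convex sets (Dudley\,\cite{Dudley}, Bronshtein\,\cite{Bronshtein}), and our examples borrow from \cite{Dudley} the use of disjoint caps. The matching upper bound rests on a rounding of measures at several scales, given in section \ref{secround}.

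\section{Size of an approachability strategy}

We use the model of \cite{Perchet}. At stage $n$, Player\,1 and Player\,2 choose simultaneously actions $i_n$ and $j_n$ in finite sets $I$ and $J$. The payoff is $\rho_n=\rho(i_n,j_n)\in\mathbb{R}^d$, and $\overline{\rho}_n$ is its average over the first $n$ stages. Besides his own action, Player\,1 learns only a signal $s_n$, drawn in a finite set $S$ with law $s(i_n,j_n)$. Player\,2 learns both actions and the signal. Strategies $\sigma$ and $\tau$ map past observations to $\Delta(I)$ and $\Delta(J)$, and $\rho$ and $s$ are extended bilinearly.

We write $d_C$ for the Euclidean distance to $C$ and $C^t=\{z;\ d_C(z)\leq t\}$. A strategy $\sigma$ \textsl{$\varepsilon$-approaches} $C$ if there is $N$ such that, for all $\tau$,
\[
\sup_{n\geq N}\mathbb{E}_{\sigma,\tau}\left[d_C(\overline{\rho}_n)\right]\leq\varepsilon
\quad\mathrm{and}\quad
\mathbb{P}_{\sigma,\tau}\Big(\sup_{n\geq N}d_C(\overline{\rho}_n)\geq\varepsilon\Big)\leq\varepsilon .
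\]
The set $C$ is approachable if such a strategy exists for each $\varepsilon>0$.

Throughout, $C$ is a convex body, that is, a compact convex set with nonempty interior. A game is \textsl{admissible} if $C$ is approachable and all payoffs belong to $C^1$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend on $C$ only, and $\varepsilon$ tends to $0$.

\begin{definition}
\begin{itemize}
\item[i)] A strategy $\sigma$ has at most $k$ types if all its values lie in the convex hull of a family $\{x(l);\ l\in L\}\subset\Delta(I)$ with $|L|\leq k$.
\item[ii)] An automaton consists of a finite set of states $\Omega$, an initial state, a mixed action $x_\omega$ for each $\omega\in\Omega$, and a transition mapping from $\Omega\times I\times S$ to $\Delta(\Omega)$.
\end{itemize}
\end{definition}

Point i) covers every procedure that draws a type $l_n\in L$ and then plays $x(l_n)$, as in section 2 of \cite{Perchet}. Indeed, the equivalent behavior strategy is the conditional expectation of $x(l_n)$ given the past actions and signals of Player\,1. In particular, an automaton with $k$ states has at most $k$ types.

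We will use the following consequence of the Hoeffding-Azuma inequality. Let $\xi_n$ be uniformly bounded real random variables with nonpositive conditional means, and let $\theta>0$. Then the probability that $\overline{\xi}_n>\theta$ for some $n\geq N$ tends to $0$ as $N$ grows, at a speed that depends only on $\theta$ and on the bound.

\subsection{Full monitoring case}

Here $s_n=j_n$. Our benchmark is an elementary discretization of Blackwell's strategy.

\begin{proposition}\label{propfull}
In every admissible game with full monitoring, some automaton with $O(\varepsilon^{-(d-1)})$ states $\varepsilon$-approaches $C$.
\end{proposition}

\noindent\textbf{Proof.} Let $\Omega$ be a $\delta$-dense subset of the unit sphere with $O(\delta^{-(d-1)})$ points. For $q\in\Omega$, let $c_q$ maximize $\langle q,\cdot\rangle$ on $C$. By \cite{Blackwell}, there is $x_q\in\Delta(I)$ with $\langle q,\rho(x_q,j)-c_q\rangle\leq0$ for all $j$.

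Consider the cone generated by $\{q'-q;\ q'\in\Omega\}$. If $w$ is a unit vector of its polar, then $q$ is a closest point to $w$ in $\Omega$, so $\|w-q\|\leq\delta$ and $\langle w,\rho(x_q,j)-c_q\rangle\leq O(\delta)$. Hence $\rho(x_q,j)-c_q$ is within $O(\delta)$ of some point $\sum_{q'}\alpha(q,j,q')(q'-q)$ with $\alpha\geq0$.

In state $q$, play $x_q$ and, after seeing $j$, move to $q'\neq q$ with probability $\alpha(q,j,q')/\Lambda$, where $\Lambda$ is large. The conditional mean of $\rho_n-c_{q_n}-\Lambda(q_{n+1}-q_n)$ has norm $O(\delta)$. The last term telescopes and $C$ is convex, so the automaton $O(\delta)$-approaches $C$. $\hfill\Box$

\subsection{Partial monitoring case}\label{secPM}

The \textsl{flag} of $y\in\Delta(J)$ is $\mathbf{s}(y)=(s(i,y))_{i\in I}$, and $\mathcal{S}$ is the set of flags. For $x\in\Delta(I)$ and $\mu\in\mathcal{S}$, let $P(x,\mu)=\{\rho(x,y);\ \mathbf{s}(y)=\mu\}$.

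\begin{theorem}[Perchet\,\cite{Perchet}]\label{theoperchet}
A closed convex set $E$ is approachable if and only if, for each $\mu\in\mathcal{S}$, some $x\in\Delta(I)$ satisfies $P(x,\mu)\subset E$.
\end{theorem}

We say that a game has \textsl{deterministic signals} if $s_n$ is a function of $j_n$ alone. We study two quantities:
\begin{itemize}
\item $T_C(\varepsilon)$ is the least $k$ such that, in every admissible game, some strategy with at most $k$ types $\varepsilon$-approaches $C$;
\item $M_C(\varepsilon)$ is the least $k$ such that, in every admissible game with deterministic signals, some automaton with at most $k$ states $\varepsilon$-approaches $C$.
\end{itemize}

\begin{theorem}\label{theomain}
Let $Z$ stand for either $T_C$ or $M_C$.
\begin{enumerate}
\item If $d\geq2$, then $\ln Z(\varepsilon)=O(\varepsilon^{-(d-1)/2})$. If moreover $C$ is smooth, then
\[\ln Z(\varepsilon)=\Theta\big(\varepsilon^{-(d-1)/2}\big).\]
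\item If $C$ is a polytope with $m$ facets, then $Z(\varepsilon)=\Theta(\varepsilon^{-(m-1)})$.
\item If $C$ is not a polytope, then $\varepsilon^kZ(\varepsilon)\to\infty$ for every $k$.
\end{enumerate}
\end{theorem}

For a general body, let $F_C(t)$ be the least number of closed half-spaces whose intersection lies between $C$ and $C^t$.

\begin{theorem}\label{theogeneral}
Let $Z$ stand for either $T_C$ or $M_C$. There is $a\geq1$, depending only on $C$, such that for all small $\varepsilon$:
\[
\frac{F_C(a\varepsilon)}{a\ln(1/\varepsilon)}\ \leq\ \ln Z(\varepsilon)\ \leq\ a\int_{\varepsilon/a}^1F_C(t)\,\frac{dt}{t}.
\]
\end{theorem}

Since $F_C$ is nonincreasing, the integral is at most $F_C(\varepsilon/a)\ln(a/\varepsilon)$. The lower bounds of both theorems are obtained in games with deterministic signals, against an opponent who repeats one action forever.

\section{Rounding of measures}\label{secround}

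After a translation, we assume that $C$ contains the ball of center $0$ and radius $r\leq1$, and is contained in the ball of center $0$ and radius $R\geq1$. Let
\[U=\Big\{u\in\mathbb{R}^d;\ \max_{c\in C}\langle u,c\rangle=1\Big\}.\]
This set is compact, and $C=\{z;\ \langle u,z\rangle\leq1,\ \forall u\in U\}$. For $u\in U$, $z\in\mathbb{R}^d$ and $t\geq0$:
\begin{equation}\label{eqnorm}
\|u\|\leq\frac1r,\qquad\langle u,z\rangle\leq1+\frac{d_C(z)}{r},\qquad C^{rt}\subset(1+t)C\subset C^{Rt}.
\end{equation}
Measures are nonnegative. The mass of $\pi$ is $|\pi|$, and $\pi(f)$ is the integral of $f$. Let $\mathcal{K}$ be the set of sublinear functions $H:\mathbb{R}^d\to\mathbb{R}$ such that $H\leq1+1/r$ on $U$. In an admissible game, $\mathcal{K}$ contains the support functions
\[H_{x,\mu}(u)=\max_{z\in P(x,\mu)}\langle u,z\rangle .\]

With partial monitoring, measures on $U$ play the part of Blackwell's directions. The next lemma goes back in substance to Kohlberg\,\cite{Kohlberg}; see also \cite{Primal}.

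\begin{lemma}\label{lemprimal}
In an admissible game, for every measure $\pi$ on $U$ with finite support, there is $x\in\Delta(I)$ such that $\pi(H_{x,\mu}-1)\leq0$ for all $\mu\in\mathcal{S}$.
\end{lemma}

\noindent\textbf{Proof.} The function $\pi(H_{x,\mu}-1)$ is convex and continuous in $x$. It is concave and upper semicontinuous in $\mu$, because $\mathbf{s}$ is linear and $\Delta(J)$ is compact. By Theorem \ref{theoperchet}, its minimum in $x$ is nonpositive for each $\mu$. The minmax theorem gives the result. $\hfill\Box$

\medskip

We want to apply this lemma to as few measures as possible. A finite set $Q\subset U$ is a \textsl{$t$-frame} if
\[\{z;\ \langle u,z\rangle\leq1,\ \forall u\in Q\}\subset(1+t)C.\]
By (\ref{eqnorm}), there is a $t$-frame with at most $F_C(rt)$ elements. A \textsl{cut} of a set is its division into two nonempty parts $\{\ell\geq0\}$ and $\{\ell<0\}$, where $\ell$ is affine.

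\begin{definition}
A $\delta$-rounding of size $|\Omega|$ consists of a $\delta$-frame $Q$, a partition $(\Pi_\omega)_{\omega\in\Omega}$ of $\Delta(Q)$ obtained by finitely many successive cuts, and measures $\pi_\omega$ on $U$ with finite support, such that
\begin{equation}\label{eqround}
\pi(H-1)\leq\pi_\omega(H-1)+\delta,\qquad\forall\omega\in\Omega,\ \forall\pi\in\Pi_\omega,\ \forall H\in\mathcal{K}.
\end{equation}
\end{definition}

A regular grid on $\Delta(Q)$ would spend about $\ln(1/\delta)$ bits on each element of $Q$. We spend a bounded number of bits on each element, and hand the remaining mass to a coarser frame.

\begin{lemma}\label{lemround}
\begin{itemize}
\item[i)] For $0<\gamma\leq r/4$, there is a $5\gamma$-rounding with
\[\ln|\Omega|\leq9\int_{r\gamma/2}^1F_C(t)\,\frac{dt}{t}.\]
\item[ii)] If $C$ is a polytope with $m$ facets, then for $\gamma>0$ there is an $(m\gamma/r)$-rounding of size at most $m(1+1/\gamma)^{m-1}$.
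\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} i) Let $t_k=2^k\gamma$, and let $K$ be the largest integer with $t_K\leq1$. For $0\leq k\leq K$, choose a $t_k$-frame $Q_k$ with $m_k\leq F_C(rt_k)$ elements. Set $Q=Q_0$.

Let $v\in U$. The maximum of $\langle v,z\rangle$ under the constraints $\langle u,z\rangle\leq1$, $u\in Q_k$, is at most $1+t_k$. By linear programming duality, $v=\sum_{u\in Q_k}\lambda_uu$ with $\lambda\geq0$ and $\sum_u\lambda_u\leq1+t_k$. For $H\in\mathcal{K}$, sublinearity gives
\[H(v)-1\leq\sum_{u\in Q_k}\lambda_u\big(H(u)-1\big)+t_k.\]
Fix such a decomposition for each $v\in Q_{k-1}$. This defines a linear map $D_k$ from measures on $Q_{k-1}$ to measures on $Q_k$ such that
\begin{equation}\label{eqsweep}
\nu(H-1)\leq(D_k\nu)(H-1)+t_k|\nu|\quad\mathrm{and}\quad|D_k\nu|\leq2|\nu| .
\end{equation}

Given $\pi\in\Delta(Q)$, start from $\pi^0=\pi$ and repeat the following for $k=0,\dots,K$. Round each coordinate of $\pi^k$ down to a multiple of $4^{-k}/m_k$, and call the result $\widehat{\pi}^k$. The remainder $\nu^k=\pi^k-\widehat{\pi}^k$ is a measure of mass at most $4^{-k}$. If $k<K$, put $\pi^{k+1}=D_{k+1}\nu^k$.

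Let $\omega=(\widehat{\pi}^0,\dots,\widehat{\pi}^K)$ and $\pi_\omega=\sum_k\widehat{\pi}^k$. Applying (\ref{eqsweep}) to $\nu^0,\dots,\nu^{K-1}$ gives
\[
\pi(H-1)-\pi_\omega(H-1)\leq\sum_{k=1}^Kt_k4^{-(k-1)}+\nu^K(H-1)\leq4\gamma+\frac{4^{-K}}{r}\leq5\gamma,
\]
since $4^{-K}<4\gamma^2\leq r\gamma$.

Let $\Omega$ be the set of values taken by $\omega$, and $\Pi_\omega$ the set of measures $\pi$ that produce $\omega$. Once $\widehat{\pi}^0,\dots,\widehat{\pi}^{k-1}$ are fixed, $\pi^k$ is an affine function of $\pi$. Each coordinate of $\widehat{\pi}^k$ is then found by comparing an affine function with finitely many thresholds. So the partition is obtained by successive cuts.

Finally, $|\pi^k|\leq8\cdot4^{-k}$. Thus $\widehat{\pi}^k$ is described by $m_k$ nonnegative integers of sum at most $8m_k$, and takes at most $\binom{9m_k}{m_k}\leq2^{9m_k}$ values. It remains to sum over $k$ the inequality
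\[m_k\ln2\leq\int_{rt_k/2}^{rt_k}F_C(t)\,\frac{dt}{t}.\]

ii) Let $Q\subset U$ be the set of normals to the facets; it is a $t$-frame for all $t$. Round each coordinate of $\pi\in\Delta(Q)$ down to a multiple of $\gamma$. The remainder has mass less than $m\gamma$, which gives (\ref{eqround}). The first $m-1$ rounded coordinates take at most $(1+1/\gamma)^{m-1}$ values. The rounded mass lies in $(1-m\gamma,1]$, which leaves at most $m$ values for the last one. $\hfill\Box$

\section{Proofs of the main results}

We first turn roundings into strategies, and then construct the games used for the lower bounds.

\subsection{Strategies built on a rounding}

\begin{proposition}\label{propupper}
If there is a $\delta$-rounding of size $|\Omega|$ with $\delta\leq1$, then
\[T_C(8R\delta)\leq|\Omega|+1\quad\mathrm{and}\quad M_C(8R\delta)\leq|\Omega| .\]
\end{proposition}

\noindent\textbf{Proof.} Fix an admissible game. Let $x_\omega$ be the mixed action that Lemma \ref{lemprimal} associates with $\pi_\omega$. By (\ref{eqround}),
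\begin{equation}\label{eqgood}
\pi(H_{x_\omega,\mu}-1)\leq\delta,\qquad\forall\pi\in\Pi_\omega,\ \forall\mu\in\mathcal{S}.
\end{equation}

\textbf{Types:} Fix $\mu\in\mathcal{S}$. By (\ref{eqgood}) and the minmax theorem for matrix games, there is $\lambda\in\Delta(\Omega)$ with $\sum_\omega\lambda_\omega H_{x_\omega,\mu}(u)\leq1+\delta$ for all $u\in Q$. Since $H_{x,\mu}(u)$ is convex in $x$ and $Q$ is a $\delta$-frame,
\begin{equation}\label{eqaux}
P\Big(\sum_\omega\lambda_\omega x_\omega,\mu\Big)\subset(1+\delta)^2C\subset C^{3R\delta}.
\end{equation}

Let $\{x(l);\ l\in L\}$ consist of the $x_\omega$ and of the uniform law on $I$. Consider the auxiliary game where Player\,1 chooses $l\in L$ and the payoff is $\rho(x(l),j)$. His signal is a pair $(i,s)$, where $i$ has law $x(l)$ and $s$ has law $s(i,j)$. Because one type has full support, two mixed actions of Player\,2 have the same flag in this game if and only if they do in the original one. By (\ref{eqaux}) and Theorem \ref{theoperchet}, $C^{3R\delta}$ is approachable in the auxiliary game.

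Use a corresponding strategy in the original game. The two payoffs differ by $\rho(i_n,j_n)-\rho(x(l_n),j_n)$, which is a bounded martingale difference. So a strategy with at most $|\Omega|+1$ types $8R\delta$-approaches $C$.

\medskip

\textbf{States:} Assume now that signals are deterministic, and discard those that never occur. Define $h_{\omega,s}\in\mathbb{R}^Q$ by
\[h_{\omega,s}(u)=\max\big\{\langle u,\rho(x_\omega,j)\rangle-1;\ j\ \mathrm{has\ signal}\ s\big\}.\]
By (\ref{eqgood}), $\pi(h_{\omega,s})\leq\delta$ on $\Pi_\omega$.

The successive cuts form a binary tree whose leaves are the cells. Scale the affine function $\ell$ of each cut so that $|\ell|\leq1$ on $\Delta(Q)$. For the $k$-th cut on the path to $\Pi_\omega$, let $\ell_{\omega,k}=\ell$ if the path takes the side $\{\ell\geq0\}$, and $\ell_{\omega,k}=-\ell$ otherwise. As $\Pi_\omega$ is nonempty, its closure is $\{\pi\in\Delta(Q);\ \ell_{\omega,k}(\pi)\geq0,\ \forall k\}$. By compactness, there is $\theta\in(0,1/2]$ such that, for all $\omega$, $s$ and $\pi\in\Delta(Q)$,
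\begin{equation}\label{eqrelax}
\big(\ell_{\omega,k}(\pi)\geq-2\theta,\ \forall k\big)\ \Longrightarrow\ \pi(h_{\omega,s})\leq2\delta .
\end{equation}

Affine functions on $\Delta(Q)$ are restrictions of linear ones. We may thus define $V_\omega\in\mathbb{R}^Q$ by $\pi(V_\omega)=\sum_k\theta^k\ell_{\omega,k}(\pi)$ for $\pi\in\Delta(Q)$. Suppose that $\omega$ maximizes $\pi(V_\omega)$, and let $\omega'$ be a leaf whose path separates from that of $\omega$ at the $k$-th cut. Then
\[0\leq\pi(V_\omega)-\pi(V_{\omega'})\leq2\theta^k\ell_{\omega,k}(\pi)+\frac{2\theta^{k+1}}{1-\theta},\]
so $\ell_{\omega,k}(\pi)\geq-2\theta$ and (\ref{eqrelax}) applies.

By homogeneity, every measure $\pi$ on $Q$ such that $\pi(V_{\omega'}-V_\omega)\leq0$ for all $\omega'$ satisfies $\pi(h_{\omega,s}-2\delta)\leq0$. Farkas' lemma then provides $\alpha(\omega,s,\omega')\geq0$ such that, on $Q$,
\begin{equation}\label{eqfarkas}
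h_{\omega,s}-2\delta\leq\sum_{\omega'}\alpha(\omega,s,\omega')\,(V_{\omega'}-V_\omega).
\end{equation}

The automaton plays $x_\omega$ in state $\omega$. After the signal $s$, it moves to $\omega'\neq\omega$ with probability $\alpha(\omega,s,\omega')/\Lambda$, where $\Lambda$ is large enough for these numbers to sum to at most 1. For $u\in Q$, let
\[\xi_n=\langle u,\rho_n\rangle-1-2\delta-\Lambda\big(V_{\omega_{n+1}}(u)-V_{\omega_n}(u)\big).\]
These variables are bounded. By (\ref{eqfarkas}), the mean of $\xi_n$ given the past, $\omega_n$ and $j_n$ is nonpositive. The terms in $V$ telescope. Hence, with probability tending to 1 as $N$ grows, uniformly in $\tau$, we have $\langle u,\overline{\rho}_n\rangle\leq1+3\delta$ for all $u\in Q$ and $n\geq N$. On this event,
\[\overline{\rho}_n\in(1+3\delta)(1+\delta)C\subset C^{7R\delta}.\]
Payoffs being bounded, the automaton $8R\delta$-approaches $C$. $\hfill\Box$

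\subsection{A family of counterexamples}\label{secgames}

Let $X$ be a finite subset of the boundary of $C$, and let $0<t\leq1/R$. For $p\in X$ and $A\subset X$, define on $U$:
\[
f_p(u)=\max\Big\{0,\ 1-\frac{1-\langle u,p\rangle}{t}\Big\},\qquad f_A=\max_{p\in A}f_p,\qquad f_\emptyset=0 .
\]
These functions are continuous with values in $[0,1]$, and $f_p(u)>0$ exactly when $\langle u,p\rangle>1-t$. For $b\in[0,1]$, consider the point
\[z(A,b,p)=\big(1+t(\mathbf{1}_{p\in A}-b)\big)\,p\ \in\ (1+t)C\subset C^1.\]
It satisfies
\begin{equation}\label{eqbump}
\langle u,z(A,b,p)\rangle\leq1+t\big(f_A(u)-b\big),\qquad\forall u\in U.
\end{equation}
Indeed, if $p\notin A$, the left side is at most $1-tb$. If $p\in A$, it is at most $\langle u,p\rangle+t(1-b)$, and $\langle u,p\rangle\leq1-t+tf_p(u)$.

\begin{lemma}\label{lemgame}
Let $\eta,\kappa>0$, and let $w$ be a random element of $\Delta(X)$. Assume that, for every probability $\pi$ on $U$,
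\begin{equation}\label{eqevent}
\mathbb{P}\big(w(A)\leq\pi(f_A)+3\eta,\ \forall A\subset X\big)\leq\kappa .
\end{equation}
Then there is an admissible game with deterministic signals in which every strategy that $(rt\eta)$-approaches $C$ needs at least $1/(2\kappa)$ types.
\end{lemma}

\noindent\textbf{Proof.} With each probability $\pi$ on $U$ we associate the vector $v=(v_A)_{A\subset X}$ defined by $v_A=\min\{1,\eta\lceil\pi(f_A)/\eta\rceil\}$. Thus
\begin{equation}\label{eqv}
\pi(f_A)\leq v_A\leq\pi(f_A)+\eta\quad\mathrm{and}\quad v_\emptyset=0 .
\end{equation}
Let $I$ be the finite set of vectors obtained in this way. Let $S$ be the set of all mappings from $I$ to the subsets of $X$, and $J=S\times X$. When Player\,2 plays $(s,p)$, the signal is $s$ and the payoff is
\[\rho\big(v,(s,p)\big)=z\big(s(v),v_{s(v)},p\big).\]
One may think of $v_A$ as a price that Player\,1 announces for a bet on the event $p\in A$. He is told which bets are placed, but never sees $p$.

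\medskip

\textbf{$C$ is approachable:} A flag is identified with a law $\mu\in\Delta(S)$. Put
\[g(v,u)=\sum_{s\in S}\mu(s)\big(f_{s(v)}(u)-v_{s(v)}\big).\]
For every probability $\pi$ on $U$, the associated $v$ satisfies $\pi(g(v,\cdot))\leq0$ by (\ref{eqv}). The set $I$ is finite, $U$ is compact and $g$ is continuous in $u$. So the minmax theorem gives $x\in\Delta(I)$ with $\sum_vx(v)g(v,u)\leq0$ for all $u\in U$. By (\ref{eqbump}), $P(x,\mu)\subset C$, and Theorem \ref{theoperchet} applies.

\medskip

\textbf{Many types are needed:} Let $\sigma$ be a strategy that $(rt\eta)$-approaches $C$, with values in the convex hull of $\{x^l;\ l\in L\}$. Fix $w\in\Delta(X)$ and define
\[G(v,w)=\max_{A\subset X}\big(w(A)-v_A\big)\geq0 .\]
Let $s\in S$ select a maximizing set for each $v$. For $p\in X$, let $\tau_p$ play $(s,p)$ at every stage, and choose $u_p\in U$ with $\langle u_p,p\rangle=1$.

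As in the proof of necessity in \cite{Perchet}, Player\,1 cannot distinguish the strategies $\tau_p$. Fix a large stage $n$. The expected empirical distribution $\overline{x}$ of his first $n$ actions does not depend on $p$, and lies in the convex hull of the $x^l$. By (\ref{eqnorm}),
\[
t\sum_v\overline{x}(v)\big(\mathbf{1}_{p\in s(v)}-v_{s(v)}\big)=\mathbb{E}_{\sigma,\tau_p}\big[\langle u_p,\overline{\rho}_n\rangle\big]-1\leq t\eta .
\]
Averaging over $p$ with weights $w$ gives $\sum_v\overline{x}(v)G(v,w)\leq\eta$. One of the $x^l$ satisfies the same inequality, so by Markov's inequality
\[\sum_{l\in L}x^l\big(\{v;\ G(v,w)\leq2\eta\}\big)\geq\frac12 .\]
This holds for every $w$, and we now take $w$ at random. For fixed $v$, (\ref{eqevent}) and (\ref{eqv}) show that $G(v,w)\leq2\eta$ has probability at most $\kappa$. Taking expectations gives $|L|\kappa\geq1/2$. $\hfill\Box$

\medskip

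The conclusion bounds both $T_C$ and $M_C$ from below. Call $X$ \textsl{$t$-separated} if the midpoint of any two distinct points of $X$ lies in $(1-t)C$. This property is preserved when $t$ decreases.

\begin{corollary}\label{corsep}
If the boundary of $C$ contains a $t$-separated set of $k\geq2$ points, with $t\leq1/R$, then for $Z=T_C$ or $M_C$ and every $\varepsilon>0$:
\[Z(\varepsilon)\geq\frac12\Big(\frac{rt}{12\,\varepsilon}\Big)^{k-1}.\]
\end{corollary}

\noindent\textbf{Proof.} At each $u\in U$, at most one of the $f_p$ is positive. Given $\pi$, the numbers $w'(p)=\pi(f_p)$ therefore have sum at most 1, and $\pi(f_A)=w'(A)$.

Let $w$ be uniform on $\Delta(X)$ and $\eta=\varepsilon/(rt)$. On the event in (\ref{eqevent}), the positive part of $w-w'$ has mass at most $3\eta$. Since $|w'|\leq|w|$, so does the negative part, and $\|w-w'\|_1\leq6\eta$. In the first $k-1$ coordinates, this set has volume at most $(12\eta)^{k-1}/(k-1)!$, while $\Delta(X)$ has volume $1/(k-1)!$. Lemma \ref{lemgame} applies with $\kappa=(12\eta)^{k-1}$. $\hfill\Box$

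\subsection{Proof of Theorem \ref{theogeneral}}

\textbf{Upper bound:} Combine Proposition \ref{propupper} with Lemma \ref{lemround} i), for $\gamma=\varepsilon/(40R)$.

\medskip

\noindent\textbf{Lower bound:} Like Clarkson\,\cite{Clarkson}, we view approximation by polytopes as a covering problem. Let $\eta=1/12$ and $t=12\varepsilon/r$, with $\varepsilon$ small enough that $t\leq1/(4R)$. Let $X$ be an $rt$-dense subset of the boundary of $C$ with $O(t^{-d})$ points. The sets
\[X_u=\{p\in X;\ \langle u,p\rangle>1-t\},\qquad u\in U,\]
form a finite family that covers $X$.

Suppose that $X_{u_1},\dots,X_{u_m}$ cover $X$. By (\ref{eqnorm}), each boundary point $z$ satisfies $\langle u_i,z\rangle>1-2t$ for some $i$. So the intersection of the half-spaces $\{\langle u_i,\cdot\rangle\leq1\}$ is contained in $(1-2t)^{-1}C\subset C^{4Rt}$, and $m\geq F_C(4Rt)$.

Let $\varphi$ be the fractional covering number of the family. Lov\'asz\,\cite{Lovasz} proved that the covering number is at most $(1+\ln|X|)\varphi$. Hence
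\begin{equation}\label{eqphi}
\varphi\geq\frac{F_C(4Rt)}{1+\ln|X|}.
\end{equation}
By linear programming duality, there is $\nu\in\Delta(X)$ with $\nu(X_u)\leq1/\varphi$ for all $u\in U$.

Assume that $k=\lfloor\varphi/32\rfloor$ is positive. Let $w$ be the empirical distribution of $k$ independent draws from $\nu$. Fix a probability $\pi$ on $U$. Since $\sum_p\nu(p)\pi(f_p)\leq1/\varphi$, the set $Y=\{p;\ \pi(f_p)\geq1/(2k)\}$ satisfies $\nu(Y)\leq2k/\varphi\leq1/16$.

Suppose that $k'$ draws fall outside $Y$, and let $A$ be the set of their values. Then $w(A)=k'/k$ and $\pi(f_A)\leq k'/(2k)$. The event in (\ref{eqevent}) thus forces $k'\leq k/2$, which has probability at most $2^k16^{-k/2}=2^{-k}$. Lemma \ref{lemgame} gives
\[\log_2Z(\varepsilon)\geq k-1\geq\frac{\varphi}{32}-2,\]
and this is trivially true if $k=0$.

The two boundary points on a line through $0$ have an interior midpoint, so $Z(\varepsilon)\geq2$ for small $\varepsilon$ by Corollary \ref{corsep}. Therefore $3\log_2Z(\varepsilon)\geq\varphi/32$, and (\ref{eqphi}) concludes the proof. $\hfill\Box$

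\subsection{Proof of Theorem \ref{theomain}}

\textbf{Point 1:} Dudley\,\cite{Dudley} proved that $F_C(t)=O(t^{-(d-1)/2})$ for every convex body. The upper bound then follows from Theorem \ref{theogeneral}.

Assume that $C$ is smooth. At a point of $C$ farthest from $0$, all principal curvatures are positive. Near that point, the boundary is the graph of a strongly convex Lipschitz function of $d-1$ variables. A grid of mesh $\delta$ on these variables gives at least $c\,\delta^{-(d-1)}$ boundary points. Their pairwise midpoints are at distance at least $c\,\delta^2$ from the boundary, where $c>0$ depends only on $C$.

So, for small $t$, there is a $t$-separated set with at least $c't^{-(d-1)/2}$ points. With $t=24\varepsilon/r$, Corollary \ref{corsep} gives $\log_2Z(\varepsilon)\geq c't^{-(d-1)/2}-2$.

\medskip

\noindent\textbf{Point 2:} The upper bound follows from Proposition \ref{propupper} and Lemma \ref{lemround} ii). For the lower bound, take one point in the relative interior of each facet. Their pairwise midpoints are interior to $C$. These $m$ points are thus $t$-separated for some $t>0$, and Corollary \ref{corsep} applies.

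\medskip

\noindent\textbf{Point 3:} Call a boundary point regular if it has a unique supporting hyperplane. A convex body is the intersection of the supporting half-spaces at its regular points (Rockafellar\,\cite{Rockafellar}, Theorem 18.8). If $C$ is not a polytope, there are therefore $k+2$ regular points with distinct supporting hyperplanes.

The midpoint of two of them is interior, since a supporting hyperplane at the midpoint would contain both. By Corollary \ref{corsep}, $\varepsilon^{k+1}Z(\varepsilon)$ is bounded away from $0$. $\hfill\Box$

\subsection{Remarks on the counterexamples}\label{secremarks}

The lower bound is explicit when $C$ is the unit ball and $d\geq2$. Take a maximal subset of the sphere with pairwise distances at least $\delta\leq1$. The balls of radius $\delta$ around its projections on $\mathbb{R}^{d-1}$ cover the unit ball of $\mathbb{R}^{d-1}$, so it has at least $\delta^{-(d-1)}$ points. It is $(\delta^2/8)$-separated, because midpoints have norm at most $\sqrt{1-\delta^2/4}$. Taking $\delta^2=192\,\varepsilon$ gives, for $\varepsilon\leq1/192$,
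\[\log_2Z(\varepsilon)\geq(192\,\varepsilon)^{-(d-1)/2}-2 .\]
At a fixed accuracy $\varepsilon<1/192$, the size is thus at least doubly exponential in $d$.

\medskip

In the games of section \ref{secgames}, the difficulty comes entirely from hiding the point $p$. If it were revealed, $C$ would remain approachable and Proposition \ref{propfull} would apply. The lower bound holds in particular for the strategies of \cite{Perchet}, whichever internally consistent procedure is used to build them.

\medskip

The results have three limitations.
\begin{itemize}
\item[i)] The game that gives the lower bound depends on $\varepsilon$. For types this cannot be avoided, since $|I|$ types always suffice.
\item[ii)] The upper bound on states assumes deterministic signals. Random signals raise a separate difficulty: the memory needed to tell two laws apart is unbounded as their likelihood ratios tend to 1 (Hellman \& Cover\,\cite{HellmanCover}). The upper bound on types holds for all signals.
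\item[iii)] Proposition \ref{propupper} does not bound the stage $N$ from which the average payoff is close to $C$.
\end{itemize}

\section{Games with few actions}

The games used for smooth bodies have a number of actions that is superpolynomial in $1/\varepsilon$. A gap with full monitoring persists in games of polynomial size, if we count the distinct values of $\sigma$ instead of its types. This number is a lower bound on the number of states of an automaton with deterministic transitions. With full monitoring, $O(\varepsilon^{-(d-1)})$ values suffice: run Blackwell's strategy for a neighborhood of $C$, using only the mixed actions $x_q$ of Proposition \ref{propfull}.

The proof below places a regret minimization problem on the sphere. It then counts mixed actions, as is done in \cite{PengZhang,PengRubinstein}.

\begin{proposition}
Let $C$ be the unit ball of $\mathbb{R}^d$, with $d\geq2$. For every $k\geq2$, there is an admissible game with deterministic signals, $|I|=|S|=k$ and $|J|=k^2$, with the following property. For $\varepsilon=k^{-(d+1)/(d-1)}/16$, every strategy that $\varepsilon$-approaches $C$ takes at least $2^{k-1}$ distinct values.
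\end{proposition}

\noindent\textbf{Proof.} Let $t=k^{-2/(d-1)}/8$ and $\eta=1/(2k)$, so that $\varepsilon=t\eta$. By section \ref{secremarks}, the sphere contains a $t$-separated set $X$ of $k$ points. Take $I=S=X$ and $J=X\times X$. The action $(s,p)$ produces the signal $s$ and the payoff
\[\rho\big(i,(s,p)\big)=z\big(\{s\},\mathbf{1}_{i=s},p\big)=\big(1+t(\mathbf{1}_{p=s}-\mathbf{1}_{i=s})\big)\,p .\]

Given a flag $\mu\in\Delta(S)$, let $i$ be a most likely signal. At each $u\in U$ at most one $f_s$ is positive, so $\sum_s\mu(s)f_s(u)\leq\mu(i)$. By (\ref{eqbump}), $P(i,\mu)\subset C$. The game is therefore admissible.

Let $\sigma$ be a strategy that $\varepsilon$-approaches $C$, and let $w\in\Delta(X)$. Suppose that for each value $x$ of $\sigma$ there is $s$ with $w(s)-x(s)>\eta$. Player\,2 knows the current value of $\sigma$. Let $\tau_p$ play $(s,p)$ with such an $s$ at every stage. The joint law of Player\,1's actions and signals does not depend on $p$. Hence, for every $n$,
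\[\sum_{p\in X}w(p)\,\mathbb{E}_{\sigma,\tau_p}\big[d_C(\overline{\rho}_n)\big]\geq\sum_{p\in X}w(p)\,\mathbb{E}_{\sigma,\tau_p}\big[\langle p,\overline{\rho}_n\rangle-1\big]>t\eta=\varepsilon,\]
which is a contradiction.

So $\Delta(X)$ is covered by the sets $\{w;\ \sum_sw(s)=1,\ w\leq x+\eta\}$, where $x$ ranges over the values of $\sigma$. Each is a translate of $-k\eta\,\Delta(X)$, whose volume is $2^{-(k-1)}$ times that of $\Delta(X)$. At least $2^{k-1}$ of them are needed. $\hfill\Box$

\end{document}
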